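# Sets of stabilizers giving exponential convergence towards finite-energy grid states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-energy Gottesman–Kitaev–Preskill (GKP) code is left invariant by every Lindblad equation whose jump operators are stabilizers minus the identity. We determine which finite sets of stabilizers make the code exponentially attractive in diamond norm. For any number $n$ of modes, any GKP lattice and any regularization parameter $\varepsilon>0$, they are exactly the sets that generate the stabilizer lattice as a *monoid*. The smallest ones have $2n+1$ elements, hence three for one oscillator. The convergence rate is not explicit. With only the $2n$ stabilizers of a lattice basis and $\varepsilon$ small enough ($\varepsilon\le0.19$ for the usual basis of the square qubit), every state still converges to the code, but the mean preparation time from any thermal state is infinite. All proofs are carried out in the infinite-dimensional Hilbert space.

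## 1 Introduction

Bosonic codes lower the hardware cost of quantum error correction by storing a qubit in a harmonic oscillator. In the GKP code [1], the code states are grid states, fixed by a lattice of phase-space displacements. Their finite-energy versions are fixed by commuting non-unitary stabilizers [2]. Reservoir engineering aims at making these states the attractor of a Lindblad equation. Each dissipator costs an auxiliary system or a share of the operating time, so it matters which ones are really needed.

Sellem, Campagne-Ibarcq, Mirrahimi, Sarlette and Rouchon [3] proposed four dissipators for the square code, built from the two generators of the stabilizer group and from their inverses. By a formal Lyapunov computation they obtained an explicit convergence rate for $\varepsilon\le1/(4\sqrt\pi)$. First-order versions of these operators were studied in [4], with four dissipators for the square lattice and six for the hexagonal one. Appendix B 3 of [4] asks whether these numbers are optimal, and reports unstable behaviour for several candidates with two dissipators. Robin, Rouchon and Sellem [5] then found an approximate scheme with two dissipators built from half lattice vectors, again with formal estimates. Rigorous convergence theorems are known for cat qubits [6, 7].

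In the model of [3], the two inverse stabilizers add no constraint, since the two generators already define the code. We ask what they are for, and what happens for an arbitrary set of stabilizers.

Section 2 defines the dynamics for any lattice. In section 3, theorem 1 shows that it is always well posed, and that it has the right steady states exactly when the chosen stabilizers generate the lattice as a group. Theorem 2 shows that exponential convergence holds exactly when they generate it as a monoid. This theorem also covers an exact version of the qubit scheme of [5]. Section 4 treats a lattice basis, which generates the group but not the monoid: for small $\varepsilon$, theorem 3 gives convergence with an infinite mean time. Open points are listed in section 5. The proofs are in the appendices.

## 2 Lindblad dissipators attached to a set of stabilizers

On $\mathcal H=L^2(\mathbb R^n)$, let $X=(Q_1,\dots,Q_n,P_1,\dots,P_n)$, with $[X_j,X_k]=iJ_{jk}$, and let $H=\frac12\sum_jX_j^2$. For $u,v\in\mathbb C^{2n}$ set $\omega(u,v)=u\cdot Jv$, where the dot product is bilinear. The operators $D(u)=e^{iu\cdot X}$ obey the Glauber identity
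$$D(u)D(v)=e^{-i\omega(u,v)/2}D(u+v).$$
For $u=\xi+i\zeta$, $D(u)$ is the corresponding scalar multiple of the closed operator $D(\xi)e^{-\zeta\cdot X}$. Its adjoint is $D(-\bar u)$.

A GKP code is given by a full-rank lattice $\Lambda\subset\mathbb R^{2n}$ with $\omega(\Lambda,\Lambda)\subset2\pi\mathbb Z$, and by phases $\chi(\lambda)$ making $\lambda\mapsto\chi(\lambda)D(\lambda)$ a representation of $\Lambda$. The tempered distributions fixed by this representation form a nonzero finite-dimensional space [1]. Its image under $e^{-\varepsilon H}$ is the finite-energy code $\mathcal C$. We write $\Pi$ for the orthogonal projector on $\mathcal C$, and $\Pi^\perp=1-\Pi$.

Set $c=\cosh\varepsilon$ and $s=\sinh\varepsilon$. For real $v$, set $q_v=v\cdot X$, $p_v=v\cdot JX$ and $\hat v=cv-isJv$. Then $[q_v,p_v]=i|v|^2$, and conjugating $D(v)$ by $e^{-\varepsilon H}$ gives
$$A_v=D(\hat v)=e^{-cs|v|^2/2}\,e^{icq_v}\,e^{-sp_v}.\tag{1}$$
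The finite-energy stabilizers are $S_\lambda=\chi(\lambda)A_\lambda$.

Choose nonzero vectors $\lambda_1,\dots,\lambda_m\in\Lambda$ and write $S_k=S_{\lambda_k}$. To each one attach a jump operator of one of two kinds:
$$V_k=S_k-1\quad\text{(plain)},\qquad V_k=\chi(\lambda_k)A_{\lambda_k/2}-A_{-\lambda_k/2}\quad\text{(centred)}.$$
The plain operators are those of [3] and are our main subject. A centred operator equals $A_{-\lambda_k/2}(S_k-1)$. We allow it only when $\omega(\lambda_k,\Lambda)\subset4\pi\mathbb Z$, so that $A_{-\lambda_k/2}$ commutes with the stabilizers and preserves $\mathcal C$. Let
$$\Gamma=\{\lambda_k:V_k\text{ plain}\}\cup\{\pm\lambda_k:V_k\text{ centred}\}.$$

The master equation is
$$\frac{d}{dt}\rho=\sum_{k=1}^m\Big(V_k\rho V_k^\dagger-\tfrac12V_k^\dagger V_k\rho-\tfrac12\rho V_k^\dagger V_k\Big).\tag{2}$$
Let $W$ be the self-adjoint operator of the closed form $W(f)=\sum_k\|V_kf\|^2$. Its form domain $\mathcal Q$ is the intersection of the domains of the $A_v$ occurring in the $V_k$. We solve (2) by the minimal semigroup of Davies [8]:
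$$T_t\rho=\sum_{j\ge0}\ \sum_{k_1,\dots,k_j}\int_{0<t_1<\dots<t_j<t}\Theta\rho\,\Theta^\dagger\,dt_1\cdots dt_j,\tag{3}$$
$$\Theta=e^{-(t-t_j)W/2}V_{k_j}\cdots e^{-(t_2-t_1)W/2}V_{k_1}e^{-t_1W/2}.$$
This semigroup is completely positive and does not increase the trace. It fixes every operator supported on $\ker W\supset\mathcal C$.

We measure the population outside the code by
$$\Delta(t,\rho)=\operatorname{Tr}(\Pi^\perp T_t\rho),$$
and we write $\rho_\beta=e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$, $0<\beta<\infty$, for the thermal states.

For the square qubit, $n=1$ and $\Lambda=\eta\mathbb Z^2$ with $\eta=2\sqrt\pi$. The two generators are $e^{i\eta R_1}$ and $e^{i\eta R_2}$, where $R_1=cQ+isP$ and $R_2=cP-isQ$.

## 3 Exponential convergence

In this section $n$, $\Lambda$, $\chi$, $\varepsilon>0$ and the $V_k$ are arbitrary. Constants may depend on all of them.

**Theorem 1.** *The semigroup $T_t$ preserves the trace, and states of finite energy keep a finite energy. Its steady states are exactly the density operators supported on $\mathcal C$ if and only if $\Gamma$ generates $\Lambda$ as a group.*

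We say that $\Gamma$ generates $\Lambda$ *as a monoid* if every lattice vector is a combination of elements of $\Gamma$ with nonnegative integer coefficients.

**Theorem 2.** *The following are equivalent.*

*(a) $\Gamma$ generates $\Lambda$ as a monoid.*

*(b) There are $C,\kappa>0$ and a channel $T_\infty$, with outputs supported on $\mathcal C$, such that $\|T_t-T_\infty\|_\diamond\le Ce^{-\kappa t}$ for all $t\ge0$.*

*(c) $\Delta(t,\rho_\beta)$ decays exponentially for some $\beta$.*

*If (a) fails, then $\sup_\rho\Delta(t,\rho)=1$ for every $t$, and for every $\beta$ there is $C_\beta$ such that*
$$\Delta(t,\rho_\beta)\ge e^{-C_\beta(\log t)^2}\qquad(t\ge2).\tag{4}$$

The bound (b) is uniform over all initial states, including those of infinite energy and those entangled with another system.

Formula (1) explains the criterion. The operator $A_\lambda$ raises $p_\lambda$ by $c|\lambda|^2$, at a rate proportional to $e^{-2sp_\lambda}$. It pulls the state back very quickly from one side of phase space and is almost inactive on the other side. Condition (a) says that $\Gamma$ generates the group and leaves no direction unguarded.

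The proof has two ingredients. First, the energy falls below a fixed level within a fixed time, whatever the initial state. Second, every state has a nonzero probability of entering the code. The second fact comes from an induction on polynomials in $X$ applied to code states. It needs no Lyapunov function, which is why $\varepsilon$ is unrestricted. Bounds of the first kind were obtained for polynomial generators in [9]. The second step is related to the invariant-subspace criterion of [10] and to the density argument of [7].

**Remark 1.** Any $2n$ vectors of $\mathbb R^{2n}$ lie in a closed half-space through the origin. On the other hand, a basis $\lambda_1,\dots,\lambda_{2n}$ together with $-\sum_k\lambda_k$ satisfies (a). So the least number of plain dissipators giving (b) is exactly $2n+1$. For the square qubit one may take
$$e^{i\eta R_1}-1,\qquad e^{i\eta R_2}-1,\qquad e^{-i\eta(R_1+R_2)}-1.$$
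The four dissipators of [3] satisfy (b) for every $\varepsilon>0$, but no three of them do. For the hexagonal lattice, three shortest vectors at $120^\circ$ suffice.

**Remark 2.** If $\omega(\Lambda,\Lambda)\subset4\pi\mathbb Z$, as for every single-mode qubit, the $2n$ centred operators of a basis satisfy (b). For the square qubit they are $2i\sin(\eta R_1/2)$ and $2i\sin(\eta R_2/2)$. The idea of halving the lattice vectors is due to [5], whose qubit dissipators are, up to normalization, the first-order expansions of these two operators. Theorem 2 shows that the unexpanded pair stabilizes the code exactly.

## 4 Slow convergence with a lattice basis

Now let $\lambda_1,\dots,\lambda_{2n}$ be a basis of $\Lambda$, with all $V_k$ plain. The steady states are the right ones, but nothing confines the oscillators in some directions, and a state could conceivably escape to infinity.

Define the Hermitian matrix
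$$M_{kl}=1-\exp\big(-2cs\,\lambda_k\cdot\lambda_l-2is^2\,\omega(\lambda_k,\lambda_l)\big)$$
and assume that
$$M\text{ is positive definite},\qquad 2s^2|\omega(\lambda_k,\lambda_l)|<\pi/2\quad\text{for all }k,l.\tag{5}$$
Since $M_{kl}=2\varepsilon\,\lambda_k\cdot\lambda_l+O(\varepsilon^2)$, any given basis satisfies (5) for small $\varepsilon$.

**Theorem 3.** *For the plain dissipators of a basis satisfying (5):*

*(i) for every density operator $\rho$, $T_t\rho$ converges in trace norm to a density operator supported on $\mathcal C$;*

*(ii) for every $\beta\in(0,\infty)$, $\displaystyle\int_0^\infty\Delta(t,\rho_\beta)\,dt=+\infty$.*

The function $\Delta(\cdot,\rho_\beta)$ decreases to zero, and its integral is what we call the mean preparation time. By (ii), it is not $O(t^{-a})$ for any $a>1$.

**Remark 3.** For the two dissipators $e^{i\eta R_1}-1$ and $e^{i\eta R_2}-1$ of the square qubit,
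$$M_{11}=M_{22}\ge1-e^{-8\pi\varepsilon},\qquad|M_{12}|\le2s^2|\omega(\lambda_1,\lambda_2)|=8\pi\sinh^2\varepsilon.$$
The first bound is concave in $\varepsilon$, the second is convex, and both vanish at $0$. At $\varepsilon=0.19$ the first exceeds $0.99$ and the second is below $0.92$. So (5) holds on $(0,0.19]$, which contains the range considered in [3]. In that range the two inverse stabilizers of [3] can be dropped without losing convergence, but both are needed for an exponential rate.

## 5 Concluding remarks

For a finite-dimensional system, having the right steady states already implies exponential convergence. For grid states these two properties separate, and they correspond to generating $\Lambda$ as a group and as a monoid.

Three points are left open. The rate $\kappa$ of theorem 2 comes from a compactness argument, so we do not compare the speeds of different admissible sets, or their protection against noise. Theorem 3 gives no upper bound on the rate at which $\Delta$ decays. Finally, we do not know whether every set generating $\Lambda$ as a group gives convergence of all states for every $\varepsilon$.

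## Appendix A. Proof of theorem 1

Throughout, $C$ denotes a constant that may change from line to line. For a closed nonnegative quadratic form $F$, extended by $+\infty$ outside its domain, $F(\rho)$ denotes its expectation in $\rho$. In particular $H(f)=\frac12\sum_j\|X_jf\|^2$.

### A.1 Domains and joint eigenvectors

Let $\mathcal G$ be the span of the polynomials in $X$ applied to coherent states $|\alpha\rangle$. It is invariant under the operators $D(u)$, $X_j$ and $e^{\delta H}$ ($\delta\in\mathbb R$), and it is a core for each of them. These operators therefore act on the algebraic antidual $\mathcal G'\supset\mathcal H$, where all their commutation relations hold. A vector of $\mathcal H$ is in the domain of one of them exactly when its image lies in $\mathcal H$. All algebraic identities below are meant in $\mathcal G'$.

The Glauber identity gives
$$\|A_v^\dagger f\|=e^{cs|v|^2}\|A_vf\|,\qquad A_{-v}^\dagger A_v\propto D(2cv),\qquad D(u)A_v=e^{s\,u\cdot v-ic\,\omega(u,v)}A_vD(u).\tag{6}$$
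Quadratures are Gaussian in a thermal state. Bounding the operator norm by the Hilbert–Schmidt norm thus gives
$$\|D(u)e^{-\delta H}\|\le C_\delta\, e^{C_\delta|u|^2}\qquad(\delta>0,\ u\in\mathbb C^{2n}).\tag{7}$$

Let $\Gamma'$ be the set of nonzero $v$ such that $A_v$ occurs in some $V_k$. Put $\|f\|_{\mathcal Q}^2=\|f\|^2+\sum_{v\in\Gamma'}\|A_vf\|^2$. By (6), the cross terms in $W(f)$ are bounded by $C\|f\|\,\|f\|_{\mathcal Q}$. So $\|f\|^2+W(f)$ is equivalent to $\|f\|_{\mathcal Q}^2$, and the form $W$ is indeed closed.

The space $\mathcal G$ is dense in $\mathcal Q$. Indeed, by (6), real displacements $D(\xi)$ act strongly continuously on $\mathcal Q$, with norm at most $e^{C|\xi|}$. Their average against a centred isotropic Gaussian tends strongly to the identity on $\mathcal Q$ as the variance tends to zero. For small variance this average is a multiple of some $e^{-\delta H}$, which preserves $\mathcal G$ and maps $\mathcal H$ boundedly into $\mathcal Q$.

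Hence the antidual $\mathcal Q^*$ embeds in $\mathcal G'$. For $f\in\mathcal Q$, $g\in\mathcal H$ and $v\in\Gamma'$, we may therefore write $\langle f,A_v^\dagger g\rangle=\langle A_vf,g\rangle$ and $\langle f,A_vg\rangle=\langle A_v^\dagger f,g\rangle$.

Let $\psi_0\in\mathcal C$ be a unit vector. It lies in the domain of $e^{2\varepsilon H/3}$. We have $e^{\varepsilon H/3}D(u)=D(u')e^{\varepsilon H/3}$ with $u'$ linear in $u$, so (7) gives
$$\|e^{\varepsilon H/3}D(u)\psi_0\|\le Ce^{C|u|^2}.$$
In particular $u\mapsto D(u)\psi_0$ is entire with values in $\mathcal H$. Since $\langle D(\bar u)\psi_0,D(u)\psi_0\rangle=1$, we also have $\|D(u)\psi_0\|\ge C^{-1}e^{-C|u|^2}$.

Moreover $S_\lambda D(u)\psi_0=e^{-i\omega(\hat\lambda,u)}D(u)\psi_0$, and the matrix $c-isJ$ is invertible. After normalization we obtain, for every $\xi\in\mathbb C^{2n}$, a unit vector $\psi_\xi$ in the domain of all the $D(u)$ such that
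$$S_\lambda\psi_\xi=e^{-\xi\cdot\lambda}\psi_\xi\quad(\lambda\in\Lambda),\qquad\|e^{\varepsilon H/3}\psi_\xi\|\le Ce^{C|\xi|^2}.\tag{8}$$

### A.2 Evolution between jumps

Let $I$ be a set of indices of plain operators, possibly empty. Define
$$G_I=-\tfrac12W-\sum_{k\in I}\big(V_k+\tfrac12\big),\qquad L_k=\begin{cases}S_k&k\in I,\\V_k&k\notin I,\end{cases}\qquad K_I(f)=\sum_k\|L_kf\|^2.$$
The operator $-G_I$ is m-sectorial with form domain $\mathcal Q$, and $2\operatorname{Re}\langle f,G_If\rangle=-K_I(f)$. So $e^{tG_I}$ is a contraction semigroup. It is the evolution between jumps when (2) is rewritten with the jump operators $L_k$ and a Hamiltonian.

**Lemma 1.** *For every $\rho\ge0$, $e^{tG_I}\rho\,e^{tG_I^\dagger}\le T_t\rho$.*

*Proof.* Since $\|V_ke^{-tW/2}\|\le t^{-1/2}$, the Dyson series converges in norm:
$$e^{tG_I}=e^{-|I|t/2}\sum_j(-1)^j\sum_{k_1,\dots,k_j\in I}\int\Theta\,dt_1\cdots dt_j.$$
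The measure in this sum has total mass $e^{|I|t}$. By Cauchy–Schwarz and (3), $|\langle f,e^{tG_I}\psi\rangle|^2\le\langle f,T_t(|\psi\rangle\langle\psi|)f\rangle$ for all $f$ and $\psi$. ∎

Let $\mathcal U=\{u\in\mathbb C^{2n}:2s|\operatorname{Im}u\cdot v|<\pi/2\text{ for all }v\in\Gamma'\}$.

**Lemma 2.** *Let $B=X_j$, or $B=D(u)$ with $u\in\mathcal U$. Let $\psi\in\operatorname{Dom}B$ and $\phi_t=e^{tG_I}\psi$. Then $t\mapsto B\phi_t$ is continuous from $[0,\infty)$ to $\mathcal H$ and smooth from $(0,\infty)$ to $\mathcal Q$.*

*Proof.* The form of $-G_I$ is a linear combination of terms $\langle A_vf,A_wg\rangle$ with $v,w\in\Gamma'\cup\{0\}$. The terms with $v=w\in\Gamma'$ have positive coefficients. The others have relative form bound zero.

Conjugation by a real displacement $D(u)$ multiplies each term by the exponential of a linear function of $u$. By (6), this factor is $e^{2s\,u\cdot v}$ when $v=w$, and it has positive real part on all of $\mathcal U$. The conjugated forms thus extend to a holomorphic family of closed sectorial forms on $\mathcal Q$, indexed by $u\in\mathcal U$.

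Let $e^{tG(u)}$ be the associated semigroups. They are locally bounded in $(u,t)\in\mathcal U\times[0,\infty)$ as operators on $\mathcal H$. For $t>0$ they are analytic in $(u,t)$ as operators from $\mathcal H$ to $\mathcal Q$ [11, chapters VII §4 and IX §§1–2]. For real $u$,
$$D(u)\phi_t=e^{tG(u)}D(u)\psi.\tag{9}$$

Let $u=\xi+i\zeta\in\mathcal U$ and $\psi\in\operatorname{Dom}e^{-\zeta\cdot X}$. Write both sides of (9) at the point $\tau\zeta$ and pair them with a vector of $\mathcal G$. They are continuous for $0\le\operatorname{Im}\tau\le1$, holomorphic inside this strip, and equal for real $\tau$. So (9) holds at $i\zeta$. Multiplying by $D(\xi)$ shows that it holds at $u$, which proves the claim for $B=D(u)$.

For $B=X_j$, differentiate (9) along the real $j$-th axis:
$$X_j\phi_t=e^{tG_I}X_j\psi-i\,\partial_{u_j}e^{tG(u)}\psi\big|_{u=0}.$$
By Cauchy's formula and dominated convergence, the last term tends to $0$ as $t\to0$. ∎

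For such $B$, and for its linear combinations with the identity, we have $\frac{d}{dt}B\phi_t=G_IB\phi_t+[B,G_I]\phi_t$ in $\mathcal Q^*$. Hence, for $t>0$,
$$\frac{d}{dt}\|B\phi_t\|^2=-\sum_k\|L_kB\phi_t\|^2+2\operatorname{Re}\langle B\phi_t,[B,G_I]\phi_t\rangle.\tag{10}$$

The next lemma is the usual way of transferring a Lyapunov inequality to the minimal semigroup; compare [12].

**Lemma 3.** *Let $F,Y$ be closed nonnegative forms, $b\in\mathbb R$ and $z\ge0$. Suppose that for every $\psi\in\operatorname{Dom}F$, with $\phi_t=e^{-tW/2}\psi$, the function $F(\phi_t)$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, and that*
$$\frac{d}{dt}F(\phi_t)+\sum_kF(V_k\phi_t)+Y(\phi_t)\le bF(\phi_t)+z\|\phi_t\|^2\qquad(t>0).$$
*Then, for every density operator $\rho$,*
$$e^{-bt}F(T_t\rho)+\int_0^te^{-b\tau}Y(T_\tau\rho)\,d\tau\le F(\rho)+z\int_0^te^{-b\tau}d\tau.$$

*Proof.* It suffices to treat $\rho=|\psi\rangle\langle\psi|$ with $\psi\in\operatorname{Dom}F$. Let $\rho_t^{(j)}$ be the sum of the terms of (3) with fewer than $j$ jumps. Put $Y'=Y-z\|\cdot\|^2$ and
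$$\Phi_j(t,\psi)=e^{-bt}F(\rho_t^{(j)})+\int_0^te^{-b\tau}Y'(\rho_\tau^{(j)})\,d\tau.$$
Then $\Phi_0=0$, and splitting at the first jump gives
$$\Phi_{j+1}(t,\psi)=e^{-bt}F(\phi_t)+\int_0^te^{-b\tau}\Big(Y'(\phi_\tau)+\sum_k\Phi_j(t-\tau,V_k\phi_\tau)\Big)d\tau.$$
By induction and the hypothesis, $\Phi_j(t,\psi)\le F(\psi)$ for all $j$. Let $j\to\infty$ and use monotone convergence. ∎

### A.3 Energy and trace

Let $H(\psi)<\infty$ and $\phi=\phi_t=e^{-tW/2}\psi$ with $t>0$. By lemma 2, $X_j\phi\in\mathcal Q$, so $A_v\phi\in\operatorname{Dom}X_j$ for $v\in\Gamma'$. Put $V_k'=[X_j,V_k]$. Then (10) reads
$$\frac{d}{dt}\|X_j\phi\|^2=\sum_k\Big(-\|V_kX_j\phi\|^2-\operatorname{Re}\langle V_kX_j\phi,V_k'\phi\rangle+\operatorname{Re}\langle V_k'X_j\phi,V_k\phi\rangle\Big).$$
Add $\sum_k\|X_jV_k\phi\|^2=\sum_k\|V_kX_j\phi+V_k'\phi\|^2$, sum over $j$ and divide by two:
$$\frac{d}{dt}H(\phi)+\sum_kH(V_k\phi)=\sum_k\operatorname{Re}\langle V_k\phi,[H,V_k]\phi\rangle.$$

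We have $[H,A_v]=(cp_v-isq_v-\frac12|v|^2)A_v$. By (1), the diagonal terms on the right are
$$\operatorname{Re}\langle A_v\phi,[H,A_v]\phi\rangle=e^{-cs|v|^2}\Big\langle\phi,\big(cp_v+(c^2-\tfrac12)|v|^2\big)e^{-2sp_v}\phi\Big\rangle.$$
For every constant $a$, the function $(cp+a)e^{-2sp}$ is bounded above on $\mathbb R$. So for every $N$ this term is at most $-N\|A_v\phi\|^2+C_N\|\phi\|^2$.

The cross term of a plain operator is bounded by $CH(\phi)^{1/2}\|A_v\phi\|$. Those of a centred operator are bounded by $CH(\phi)^{1/2}\|\phi\|$, by (6). Since $H\ge\frac12$, there is $b>0$ such that
$$\frac{d}{dt}H(\phi)+\sum_kH(V_k\phi)+\|\phi\|_{\mathcal Q}^2\le bH(\phi).\tag{11}$$
By lemma 3, if $H(\rho)<\infty$ then $H(T_t\rho)<\infty$ and $\int_0^tW(T_\tau\rho)\,d\tau<\infty$.

Let $\pi_0=1$, and let $\pi_{j+1}$ be the integral over $[0,t]$ of the expectation of $W$ in the $j$-jump term of (3). Since $\frac{d}{dt}\|e^{-tW/2}f\|^2=-W(e^{-tW/2}f)$, that term has trace $\pi_j-\pi_{j+1}$ at time $t$. We have just shown that $\sum_j\pi_j<\infty$. So $\pi_j\to0$ and $\operatorname{Tr}T_t\rho=1$. By density this holds for all density operators.

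### A.4 Steady states

Suppose that $\Gamma$ generates a proper subgroup of $\Lambda$. Choose a nontrivial character $\lambda\mapsto e^{-\xi\cdot\lambda}$ of $\Lambda$ that is trivial on $\Gamma$. Then $\psi_\xi\in\ker W\setminus\mathcal C$. So $\Pi^\perp\psi_\xi$ is a nonzero vector of $\ker W$ orthogonal to $\mathcal C$, and it gives a steady state outside the code.

Suppose now that $\Gamma$ generates $\Lambda$ as a group. If $\psi\in\ker W$, then $S_k\psi=\psi$ in $\mathcal G'$ for all $k$, hence $S_\lambda\psi=\psi$ for all $\lambda$. So $e^{\varepsilon H}\psi\in\mathcal G'$ is fixed by all the $\chi(\lambda)D(\lambda)$. Its Bargmann function is entire, being a multiple of a dilate of that of $\psi$. The function $|\langle\alpha|e^{\varepsilon H}\psi\rangle|$ is periodic, hence bounded. By Cauchy's estimates, the Fock coefficients of $e^{\varepsilon H}\psi$ grow at most polynomially, so it is a tempered distribution. Thus $\ker W=\mathcal C$.

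**Lemma 4.** *If $\Gamma$ generates $\Lambda$ as a group, then $\operatorname{Tr}(\Pi\,T_1\rho)>0$ for every density operator $\rho$.*

*Proof.* Let $\mathcal N$ be the space of vectors $\psi$ such that
$$\Pi\,V_{k_j}e^{-\tau_jW/2}\cdots V_{k_1}e^{-\tau_1W/2}\psi=0$$
for all $j\ge0$, all indices and all $\tau_i>0$. These expressions are analytic in the $\tau_i$, and $\Pi e^{-tW/2}=\Pi$. So, by (3), $\operatorname{Tr}(\Pi\,T_1|\psi\rangle\langle\psi|)=0$ implies $\psi\in\mathcal N$. By definition $\mathcal N\perp\mathcal C$ and $V_ke^{-tW/2}\mathcal N\subset\mathcal N$ for $t>0$. We must show that $\mathcal N=\{0\}$.

Let $\mathcal P_j\subset\mathcal Q$ be spanned by the polynomials in $X$ of degree at most $j$ applied to vectors of $\mathcal C$. Conjugation by $A_v$ shifts $X$ by a constant vector. So $S_k-1$ acts on the polynomial as a finite difference and lowers its degree. In the centred case, $A_{-\lambda_k/2}$ preserves each $\mathcal P_j$. In both cases
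$$V_k\mathcal P_{j+1}\subset\mathcal P_j.$$

Assume $\mathcal N\perp\mathcal P_j$, which holds for $j=0$. For $f\in\mathcal P_{j+1}$, $\psi\in\mathcal N$ and $t>0$,
$$\frac{d}{dt}\langle f,e^{-tW/2}\psi\rangle=-\frac12\sum_k\langle V_kf,V_ke^{-tW/2}\psi\rangle=0.$$
Letting $t\to0$ and $t\to\infty$ gives $\langle f,\psi\rangle=\langle f,\Pi\psi\rangle=0$. By induction, $\mathcal N$ is orthogonal to every $\mathcal P_j$.

For $\psi\in\mathcal N$, all derivatives at $0$ of the entire function $u\mapsto\langle\psi,D(u)\psi_0\rangle$ therefore vanish, so the function is zero. The real displacements act irreducibly on $\mathcal H$, hence $\psi=0$. ∎

The term of (3) without jumps gives $T_t^*\Pi\ge\Pi$. In particular $\Delta(t,\rho)$ is nonincreasing in $t$. The operator $T_1^*\Pi-\Pi$ lies between $0$ and $\Pi^\perp$, and by lemma 4 its kernel is exactly $\mathcal C$. Its expectation vanishes in a steady state, which is therefore supported on $\mathcal C$. This proves theorem 1. ∎

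## Appendix B. Proof of theorem 2

Condition (a) holds if and only if $\Gamma$ generates $\Lambda$ as a group and lies in no closed half-space through the origin. Necessity is clear. Conversely, the convex cone of $\Gamma$ is then the whole space. For $\lambda\in\Gamma$, the vector $-\lambda$ is thus a nonnegative combination of $\Gamma$, and the coefficients can be chosen rational. So $-N\lambda$ is in the monoid for some integer $N\ge1$, and so is $-\lambda=-N\lambda+(N-1)\lambda$.

**(a) implies (b).** The origin is interior to the convex hull of $\Gamma'$. For real $v,w$ and $0\le\theta\le1$, the vector $e^{-sp_{(1-\theta)v+\theta w}}f$ equals $e^{-\theta sp_{w-v}}e^{-sp_v}f$ up to a phase. Hölder's inequality for the spectral measure of $p_{w-v}$ gives
$$\|e^{-sp_{(1-\theta)v+\theta w}}f\|\le\|e^{-sp_v}f\|^{1-\theta}\,\|e^{-sp_w}f\|^\theta.$$
Hence $\|e^{\pm\delta X_j}f\|\le C\|f\|_{\mathcal Q}$ for some $\delta>0$ and all $j$. It follows that $\|Hf\|\le C\|f\|_{\mathcal Q}$.

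By (11), there are then $a,C_0>0$ such that, for every $E>0$,
$$\frac{d}{dt}H(\phi)+\sum_kH(V_k\phi)\le-a\|H\phi\|^2+C_0\|\phi\|^2\le-aE\,H(\phi)+\Big(C_0+\frac{aE^2}{4}\Big)\|\phi\|^2.$$
If $H(\rho)\le E$, lemma 3 yields
$$H(T_t\rho)\le Ee^{-aEt}+\frac{C_0}{aE}+\frac E4.$$
This is at most $E/2$ whenever $E\ge E_0:=\sqrt{8C_0/a}$ and $t\ge3/(aE)$.

Apply this successively with $E=2^jE_0,\dots,2E_0$. The times needed add up to less than $t_0=3/(aE_0)$, whatever $j$ is. So
$$H(T_{t_0}\rho)\le E_0$$
for all states of finite energy. By lower semicontinuity, the bound holds for all states.

The set of states with $H(\rho)\le E_0$ is compact in trace norm. By lemma 4, $\operatorname{Tr}(\Pi\,T_1\rho)$ is at least some $\gamma>0$ on this set. The operator $T_{t_0+1}^*\Pi^\perp$ therefore has norm at most $1-\gamma$. It also lies between $0$ and $\Pi^\perp$, so
$$T_{t_0+1}^*\Pi^\perp\le(1-\gamma)\Pi^\perp.$$
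Iterating gives $\|T_t^*\Pi^\perp\|\le Ce^{-2\kappa t}$ for some $\kappa>0$.

Let $\rho_t$ be the evolution of a state of the oscillators and an idle reference system. The gentle measurement inequality gives $\|\rho_t-\Pi\rho_t\Pi\|_1\le2\sqrt{\operatorname{Tr}\Pi^\perp\rho_t}$. Since $\Pi\rho_t\Pi$ is stationary,
$$\|\rho_{t'}-\rho_t\|_1\le4\sqrt{\operatorname{Tr}\Pi^\perp\rho_t}\qquad(t'\ge t).\tag{12}$$
So $T_t$ converges in diamond norm at rate $\kappa$, which is (b).

Clearly (b) implies (c). It remains to prove the last assertion of the theorem, since (4) excludes (c).

**When (a) fails.** If $\Gamma$ does not generate the group, section A.4 gives a unit vector of $\ker W$ orthogonal to $\mathcal C$. It is stationary. Its population in $T_t\rho_\beta$ is at least its population in $\rho_\beta$, which is positive. Both claims follow.

Otherwise there is a real $\xi\ne0$ with $\xi\cdot\lambda\ge0$ on $\Gamma$. The set $I=\{k:\xi\cdot\lambda_k>0\}$ is nonempty and contains only plain indices. Rescale $\xi$ so that $\xi\cdot\lambda_k\ge1$ on $I$, and take $\psi=\psi_{r\xi}$ from (8), with $r\ge0$. Then $V_k\psi=0$ for $k\notin I$, so
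$$G_I\psi=\tfrac12\sum_{k\in I}\big(S_k^\dagger-S_k-S_k^\dagger S_k\big)\psi.$$
By (6) and (8), $\|G_I\psi\|\le Ce^{-r}$.

Since $S_k$ fixes $\mathcal C$ pointwise, we also have
$$\|\Pi f\|=\|\Pi S_k^\dagger f\|\le C\|S_kf\|\qquad(f\in\operatorname{Dom}S_k).\tag{13}$$
Therefore
$$\|\Pi^\perp e^{tG_I}\psi\|\ge1-\|\Pi\psi\|-t\|G_I\psi\|\ge1-C_1(1+t)e^{-r}$$
for some $C_1\ge1$. By lemma 1, letting $r\to\infty$ gives $\sup_\rho\Delta(t,\rho)=1$.

Now take $r=\log(4C_1(1+t))$. By (8), there is $N\le C(1+r^2)$ such that $\psi'=\mathbf 1_{H\le N}\psi$ satisfies $\|\psi-\psi'\|\le\frac14$. Then $\|\Pi^\perp e^{tG_I}\psi'\|\ge\frac12$, and $e^{-\beta H}\ge e^{-\beta N}|\psi'\rangle\langle\psi'|$. Lemma 1 gives
$$\Delta(t,\rho_\beta)\ge\frac{e^{-\beta N}}{4\operatorname{Tr}e^{-\beta H}},$$
which implies (4). ∎

## Appendix C. Proof of theorem 3

For (i), we show that along a quantum trajectory each $\|V_k\Psi_t\|^2$ tends to $0$ or to $1$. The value $1$ corresponds to an escape towards $S_k=0$, and we exclude it using the generators $G_I$. For (ii), we apply the same estimates to the adjoint of $G_{\{1\}}$.

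### C.1 A Lyapunov identity

Put $W_k(f)=\|V_kf\|^2$ and
$$\mathcal E(f)=\sum_k\|S_k^\dagger V_kf\|^2\ \ge\ \sum_k\|S_kV_kf\|^2.$$
Let $\psi\in\mathcal Q$ be a unit vector and $\phi_t=e^{tG_I}\psi$. The second condition in (5) says that $\hat\lambda_k\in\mathcal U$ for all $k$. By lemma 2, $\phi_t$ is continuous in $\mathcal Q$ for $t\ge0$, and $S_k\phi_t\in\mathcal Q$ for $t>0$.

The Glauber identity and $\omega(\lambda_k,\lambda_l)\in2\pi\mathbb Z$ give
$$S_l^\dagger S_k=(1-M_{kl})\,S_kS_l^\dagger.\tag{14}$$
So $2[V_k,G_I]=-\sum_lM_{kl}S_kS_l^\dagger V_l$, and (10) becomes
$$\frac{d}{dt}W_k(\phi_t)+\sum_lW_k(L_l\phi_t)=-\operatorname{Re}\sum_lM_{kl}\langle S_k^\dagger V_k\phi_t,S_l^\dagger V_l\phi_t\rangle.\tag{15}$$
The algebra behind this identity is that of [3, appendix A]. The right side has modulus at most $C\mathcal E(\phi_t)$. If $\mu>0$ is the least eigenvalue of $M$, summing over $k$ gives
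$$\frac{d}{dt}W(\phi_t)+\sum_lW(L_l\phi_t)\le-\mu\,\mathcal E(\phi_t).\tag{16}$$
Lemma 1, and lemma 3 applied to (16) with $I=\emptyset$, now give
$$\mathcal R_I(\psi):=\int_0^\infty\mathcal E(e^{tG_I}\psi)\,dt\ \le\ \mathcal R(\psi):=\int_0^\infty\mathcal E(T_t|\psi\rangle\langle\psi|)\,dt\ \le\ \frac{W(\psi)}\mu.\tag{17}$$

### C.2 A lower bound on the future dissipation

Let $I\ne\emptyset$. For a unit vector $f$ in the domain of $G_I$,
$$|\operatorname{Im}\langle f,G_If\rangle|^2\le\Big(\sum_{k\in I}\|S_kf\|\Big)^2\le2|I|\,|\operatorname{Re}\langle f,G_If\rangle|.$$
The spectrum of $G_I$ lies in the closure of its numerical range, so it meets $i\mathbb R$ at most at $0$. If $G_I^\dagger f=0$, then $K_I(f)=0$, and $f=0$ because $S_k$ is injective.

The Arendt–Batty–Lyubich–Vũ theorem [13, 14] states that a bounded $C_0$-semigroup tends strongly to zero if its generator has countable spectrum on $i\mathbb R$ and the adjoint generator has no eigenvalue there. Thus
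$$\|\phi_t\|\to0,\qquad\int_0^\infty K_I(\phi_t)\,dt=1.\tag{18}$$

Define
$$F_I(f)=\|f\|^2-\sum_{k\in I}\big(\|f\|^2-W_k(f)\big)-\sum_{k\notin I}W_k(f).$$

**Lemma 5.** *For $I\ne\emptyset$ and every unit vector $\psi\in\mathcal Q$, $F_I(\psi)\le C\big(\mathcal R_I(\psi)+\mathcal R_I(\psi)^{1/2}\big)$.*

*Proof.* Expanding $\|f\|^2=\|S_kf-V_kf\|^2$ gives
$$F_I(f)=\|f\|^2-K_I(f)+2\sum_{k\in I}\operatorname{Re}\langle S_kf,V_kf\rangle.$$
With $\phi=\phi_t$ and $t>0$, it follows that
$$F_I(L_l\phi)\le\|L_l\phi\|^2-\|L_l^2\phi\|^2+2\sum_{k\in I}|\langle S_kL_l\phi,L_lV_k\phi\rangle|.$$
Since $L_l^2=S_lV_l\pm L_l$, the first two terms together are at most $2\|L_l\phi\|\,\|S_lV_l\phi\|$.

In the last terms, move $S_k^\dagger$ through $L_l$ using (14). With (6), this gives
$$|\langle S_kL_l\phi,L_lV_k\phi\rangle|\le C\big(\|S_lL_l\phi\|+\|L_l\phi\|\big)\|S_k^\dagger V_k\phi\|.$$
Moreover $\|S_lL_l\phi\|\le\|S_lV_l\phi\|+\|L_l\phi\|$. Hence
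$$F_I(L_l\phi)\le C\Big(\mathcal E(\phi)+\sqrt{\mathcal E(\phi)K_I(\phi)}\Big).$$

By (15) and $\frac{d}{dt}\|\phi_t\|^2=-K_I(\phi_t)$, we have $\frac{d}{dt}F_I(\phi_t)\ge-\sum_lF_I(L_l\phi_t)-C\mathcal E(\phi_t)$. So
$$\frac{d}{dt}F_I(\phi_t)\ge-C\Big(\mathcal E(\phi_t)+\sqrt{\mathcal E(\phi_t)K_I(\phi_t)}\Big).$$
Since $|F_I|\le C(\|\cdot\|^2+K_I)$, (18) shows that $F_I(\phi_t)\to0$ along some sequence of times tending to infinity. Integrate up to these times, then use Cauchy–Schwarz and (18). ∎

### C.3 Proof of (i)

Fix a unit vector $\psi\in\mathcal Q$. Since the trace is preserved, the weights $\|\Theta\psi\|^2$ in (3) define a non-explosive Markov jump process $\Psi_t=\Theta\psi/\|\Theta\psi\|$, the usual quantum trajectory. A jump of type $k$ occurs at rate $W_k(\Psi_t)$ and replaces $\Psi_t$ by $V_k\Psi_t/\|V_k\Psi_t\|$. We have $\mathbb E|\Psi_t\rangle\langle\Psi_t|=T_t|\psi\rangle\langle\psi|$. By section C.1, the paths stay in $\mathcal Q$ and are right-continuous there.

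By (15) and (16), lemma 3 applies with $b=z=0$ to $W$, and to $W_k+NW$ for large $N$. These forms, evaluated at $\Psi_t$, are therefore nonnegative right-continuous supermartingales. So almost surely $W_k(\Psi_t)$ has a limit $w_k$ for each $k$.

We claim that $w_k\in\{0,1\}$ almost surely. On the event $w_k>0$, the integrated rate of type $k$ is infinite, so there are infinitely many jumps of this type. On the other hand,
$$\mathbb E\sum_{t\text{ jump of type }k}\|S_k\Psi_t\|^2=\mathbb E\int_0^\infty\|S_kV_k\Psi_t\|^2dt\le\mathcal R(\psi)<\infty.$$
So $S_k\Psi_t\to0$ along these jump times, and $w_k=\lim\|(S_k-1)\Psi_t\|^2=1$.

Let $I=\{k:w_k=1\}$. Then $F_I(\Psi_t)\to1$. Also,
$$\mathbb E\,\mathcal R(\Psi_t)=\int_t^\infty\mathcal E(T_\tau|\psi\rangle\langle\psi|)\,d\tau\longrightarrow0.$$
By Fatou's lemma, $\liminf\mathcal R(\Psi_t)=0$ almost surely. If $I\ne\emptyset$, this contradicts lemma 5 and (17). Hence $W(\Psi_t)\to0$ almost surely.

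By lemma 6 below, $0$ is isolated in the spectrum of $W$. Since $\ker W=\mathcal C$, we get $\|\Pi^\perp\Psi_t\|\to0$ almost surely. So $\Delta(t,|\psi\rangle\langle\psi|)\to0$ by bounded convergence. By linearity and density, $\Delta(t,\rho)\to0$ for every $\rho$. Then (12) gives convergence in trace norm.

### C.4 Proof of (ii)

Take $I=\{1\}$ and $G=G_I$. As a form,
$$G=-\tfrac12\sum_lL_l^\dagger L_l+\tfrac12\big(S_1^\dagger-S_1\big).$$
Because the $\lambda_k$ form a basis, we can change the phases $\chi$ so that $S_1$ becomes $-S_1$ and the other $S_k$ are unchanged. Denote the objects of this second system by a tilde. It satisfies (5), its operators $\tilde L_l$ equal $\pm L_l$, and $\tilde G_I=G^\dagger$.

By (8) there are unit vectors $\psi^r$, $r>0$, with $S_1\psi^r=e^{-r}\psi^r$ and $S_l\psi^r=\psi^r$ for $l\ne1$. They tend weakly to $0$ as $r\to\infty$, because $S_1^\dagger$ has dense range. Moreover
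$$\tilde F_I(\psi^r)=\tilde W(\psi^r)=(1+e^{-r})^2.$$
By lemma 5, there is $\gamma>0$ with $\mu\tilde{\mathcal R}_I(\psi^r)\ge3\gamma$ for all $r$.

Put $\phi_t=e^{tG^\dagger}\psi^r$. Integrating (16) for the second system gives
$$3\gamma\le(1+e^{-r})^2-\int_0^\infty\sum_l\tilde W(L_l\phi_t)\,dt.$$
Apply lemma 6 to $\tilde W$ with this $\gamma$, and use (18). For all large $r$ we obtain
$$\int_0^\infty\langle\phi_t,\sigma\phi_t\rangle\,dt\ge\gamma,\qquad\sigma=\sum_l\int_\Omega L_l^\dagger|\alpha\rangle\langle\alpha|L_l\,d\alpha.\tag{19}$$

Each $L_l^\dagger|\alpha\rangle$ is a combination of at most two coherent states, and $\|e^{\beta H/2}L_l^\dagger|\alpha\rangle\|$ is bounded on the bounded set $\Omega$. Hence $\sigma\le C_\beta\,\rho_\beta$.

Let $\sigma_t=e^{tG}\rho_\beta\,e^{tG^\dagger}$. If $\int_0^\infty\operatorname{Tr}\sigma_t\,dt$ were finite, the operator $\int_0^\infty\sigma_t\,dt$ would be compact. Its expectation in $\psi^r$ would tend to $0$, contradicting (19). So this integral is infinite.

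By (13) and $\int_0^\infty K_I(e^{tG}f)\,dt\le\|f\|^2$, the integral $\int_0^\infty\operatorname{Tr}(\Pi\sigma_t)\,dt$ is finite. Lemma 1 then gives
$$\int_0^\infty\Delta(t,\rho_\beta)\,dt\ge\int_0^\infty\operatorname{Tr}(\Pi^\perp\sigma_t)\,dt=+\infty.\qquad∎$$

## Appendix D. An operator inequality

The measure $d\alpha$ on phase space is normalized by $\int|\alpha\rangle\langle\alpha|\,d\alpha=1$.

**Lemma 6.** *Suppose that all $V_k$ are plain and that the $\lambda_k$ span $\mathbb R^{2n}$. For every $\gamma>0$ there is a bounded set $\Omega$ such that*
$$W\ge1-\gamma-\int_\Omega|\alpha\rangle\langle\alpha|\,d\alpha.$$
*In particular the essential spectrum of $W$ lies in $[1,\infty)$.*

*Proof.* It suffices to consider unit vectors $f$ with $W(f)\le1$, so that $\|S_kf\|\le2$. Write $p=p_{\lambda_k}$ and let $N>0$. By (1),
$$\|\mathbf 1_{p<-N}f\|\le Ce^{-sN}\|S_kf\|,\qquad\|\mathbf 1_{p>N}S_kf\|\le Ce^{-sN}.$$
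Since $f=S_kf-V_kf$, we get
$$\|\mathbf 1_{|p|>N}f\|^2\le\|V_kf\|^2+Ce^{-sN}.$$

Let $\nu=|\langle\alpha|f\rangle|^2d\alpha$ be the Husimi distribution of $f$. Under $\nu$, the coordinate $\langle\alpha|p|\alpha\rangle$ has the spectral law of $p$ in $f$, convolved with a fixed centred Gaussian. Therefore
$$\nu\big(|\langle\alpha|p|\alpha\rangle|>2N\big)\le\|V_kf\|^2+o(1)$$
as $N\to\infty$, uniformly in $f$.

The set $\Omega=\{\alpha:|\langle\alpha|p_{\lambda_k}|\alpha\rangle|\le2N\text{ for all }k\}$ is bounded because the $\lambda_k$ span. The union bound gives $1\le\nu(\Omega)+W(f)+o(1)$, which is the inequality for large $N$. The last claim follows because $\int_\Omega|\alpha\rangle\langle\alpha|\,d\alpha$ has finite trace. ∎
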